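\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\spn}{span}
\newcommand{\J}{\mathcal{J}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\numberwithin{equation}{section}

\begin{document}

\title[A short convergence proof for pseudo regression]{A short convergence proof for optimal stopping via pseudo regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the error bound of Bayer, Redmann and Schoenmakers for the pseudo regression version of the Longstaff--Schwartz algorithm. A comparison of four real numbers replaces the pathwise comparison of stopping times, and the error then obeys a one-step scalar recursion. The argument needs fewer assumptions than the original one and gives smaller constants.
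\end{abstract}

\maketitle

\section{Introduction}

Regression methods solve an optimal stopping problem by estimating its continuation functions $c_j$ backward in time. Tsitsiklis and Van Roy \cite{TV} regress the estimated value at the next date, whereas Longstaff and Schwartz \cite{LS} regress the cash-flow earned by the exercise rule found so far. The second method is harder to analyze, because this cash-flow depends discontinuously on the estimates at all later dates.

Bayer, Redmann and Schoenmakers \cite{BRS} study both methods under \emph{pseudo regression}. Here paths are started from measures $\mu_j$ chosen by the user, and the exact Gram matrix takes the place of the empirical one (for the latter device see also \cite{GY}). Their main result \cite[Theorem~4.5]{BRS} bounds the mean square error of the Longstaff--Schwartz estimates $\overline c_j$.

Its proof runs the optimal and the computed stopping time along one path and splits the difference of their cash-flows over three events. A first induction bounds the expected difference by the sum of all later errors. This estimate is \cite[Lemma~4.3]{BRS}; it follows \cite[Lemma~5]{BS} and is of the type proved by Egloff \cite[Proposition~6.4]{E}. After a change of measure between every pair of dates, a second induction solves the resulting recursion with full memory. The error propagation inequalities of Zanger \cite{Z09,Z13} also pass through a sum over all later dates.

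In this paper no such sum is formed. Let $\widetilde c_j$ be the exact continuation value of the computed rule, and let $\delta_j$ be the Monte Carlo error bound plus the approximation error at date $j$. We show directly that $e_j=\delta_j+\|\widetilde c_j-c_j\|$ dominates the error of $\overline c_j$ and satisfies
\[
e_j\le \delta_j+2\R^{1/2}e_{j+1},
\]
where $\R$ bounds the one-step density ratios. In comparison with the proof just described,
\begin{itemize}
\item optimal stopping times do not appear, and the pathwise analysis is replaced by a two-line lemma on real numbers (Lemma~\ref{lem});
\item only consecutive dates are compared, so the two inductions reduce to a geometric sum and multi-step density ratios are not needed;
\item the regression error is a sum of $K$ scalar variances, and no eigenvalue bounds on the Gram matrix are needed.
\end{itemize}

The ingredients have precedents. Comparing the recursion of a greedy policy with the Bellman equation is classical in approximate dynamic programming, see \cite{SY}. Closest to our argument is that of Balata and Palczewski \cite{BP}, who derive a one-step recursion for the loss of the computed policy in a regress-later scheme for stochastic control. They treat a different algorithm, assume transition densities bounded by $\bar R^2$, and obtain the factor $3\bar R$. Also, an averaged form of the weaker bound in Lemma~\ref{lem} is what the pathwise analysis in \cite[Appendix~A.2]{BRS} arrives at, before it is iterated. Our contribution is to obtain this bound pointwise, in a sharper form, and to deduce the theorem from it in one step.

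\subsection*{Outline of the paper}
Sections~\ref{sec:recap} and~\ref{sec:alg} fix the problem and the algorithm. Section~\ref{sec:acc} states the convergence theorem (Theorem~\ref{main}), notes two by-products, and explains a misprinted index in the original statement. Section~\ref{sec:concl} concludes. The proofs are in the Appendix, where Sections~\ref{pf:lem} and~\ref{pf:main} make up the whole proof of the theorem.

\section{Recap of the stopping problem}\label{sec:recap}

Let $X_0,\dots,X_\J$ be a Markov chain in $\mathbb R^d$ with transition operators
\[
P_jg(x)=\E[g(X_{j+1})\mid X_j=x].
\]
Stopping at date $j$ pays $f_j(X_j)$, where $f_j$ is measurable and $0\le f_j\le D$. The value functions $v_j$ and the continuation functions $c_j$ are given by the Bellman recursion
\begin{equation}\label{bell}
v_\J=f_\J,\qquad c_j=P_jv_{j+1},\qquad v_j=\max(f_j,c_j),\qquad 0\le j<\J .
\end{equation}
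They take values in $[0,D]$. Nothing else from the theory of optimal stopping will be used.

\section{The pseudo regression algorithm}\label{sec:alg}

\subsection{Construction of the estimates}

Fix probability measures $\mu_0,\dots,\mu_{\J-1}$ and basis functions $\psi=(\psi_1,\dots,\psi_K)^\top$ that are linearly independent in each $L_2(\mu_j)$. Let $\mathcal G_j=\int\psi\psi^\top d\mu_j$ be their Gram matrix, and $\Pi_j$ the orthogonal projection of $L_2(\mu_j)$ onto their span.

Put $\overline c_\J=0$. Once $\overline c_l,\dots,\overline c_\J$ are known, they define the exercise rule
\[
\tau_l=\min\{r\ge l:\ f_r(X_r)\ge\overline c_r(X_r)\}\le\J .
\]
For $j=\J-1,\dots,0$, simulate $M$ independent paths started at date $j$ from points $U^{(m)}\sim\mu_j$. As in \cite[Section~4.3]{BRS}, the samples for different dates are independent. Let $Y^{(m)}$ be the cash-flow $f_{\tau_{j+1}}(X_{\tau_{j+1}})$ on the $m$th path, and set
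\begin{equation}\label{est}
\widehat c_j(x)=\frac1M\sum_{m=1}^M Y^{(m)}\,\psi(U^{(m)})^\top\mathcal G_j^{-1}\psi(x).
\end{equation}
The estimate $\overline c_j$ is either $\widehat c_j$ itself or its truncation to $[0,D]$. We allow both. In either case
\begin{equation}\label{between}
\overline c_j(x)\ \text{ lies between }\ c_j(x)\ \text{ and }\ \widehat c_j(x).
\end{equation}

\subsection{The value of the computed rule}

Hold the functions $\overline c_r$ fixed. Let $\widetilde v_j(x)$ and $\widetilde c_j(x)$ be the expected cash-flows of $\tau_j$ and $\tau_{j+1}$, respectively, on a new path with $X_j=x$. The rule $\tau_j$ either stops at once or agrees with $\tau_{j+1}$. So, by the Markov property,
\begin{equation}\label{pol}
\widetilde v_\J=f_\J,\qquad \widetilde c_j=P_j\widetilde v_{j+1},\qquad
\widetilde v_j=\begin{cases}f_j&\text{where } f_j\ge\overline c_j,\\ \widetilde c_j&\text{where } f_j<\overline c_j.\end{cases}
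\end{equation}
Both $\tau_{j+1}$ and $\widetilde c_j$ are determined by the samples of the dates after $j$. Conditionally on those samples, the pairs $(U^{(m)},Y^{(m)})$ in \eqref{est} are therefore i.i.d., with
\begin{equation}\label{data}
U^{(m)}\sim\mu_j,\qquad 0\le Y^{(m)}\le D,\qquad \E[Y^{(m)}\mid U^{(m)}]=\widetilde c_j(U^{(m)}).
\end{equation}

\section{Accuracy analysis}\label{sec:acc}

For a function $g$ that may depend on the samples, write
\[
\|g\|_j^2=\|g\|^2_{L_2(\mu_j\otimes\mathbb P)}=\E\int g^2\,d\mu_j .
\]
Let $\mu_{j,l}$ be the law of $X_l$ when $X_j\sim\mu_j$, and put
\[
\alpha_j=\inf_{w\in\spn\{\psi_1,\dots,\psi_K\}}\|c_j-w\|_{L_2(\mu_j)},\qquad
\delta_j=D\sqrt{K/M}+\alpha_j .
\]

\subsection{Convergence of the pseudo LS algorithm}

The recursions \eqref{bell} and \eqref{pol} differ only in the exercise decision. The following lemma, proved in Appendix~\ref{pf:lem}, measures its effect.

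\begin{lemma}\label{lem}
Let $f,c,\overline c,\widetilde c$ be real numbers, and let $I$ be the smallest interval containing $c,\overline c,\widetilde c$. Put $v=\max(f,c)$, and put $\widetilde v=f$ if $f\ge\overline c$ and $\widetilde v=\widetilde c$ otherwise. Then
\[
|\widetilde v-v|\le\operatorname{length}(I)\le|\overline c-c|+|\widetilde c-c| .
\]
\end{lemma}

We can now state the convergence theorem. Its second assertion is \cite[Theorem~4.5]{BRS}, with one misprinted index corrected (see Section~\ref{sec:index}). The proof is in Appendix~\ref{pf:main}.

\begin{theorem}[Accuracy of pseudo Longstaff--Schwartz]\label{main}
Suppose that $\mu_{j,j+1}\le\R\,\mu_{j+1}$ as measures, for $0\le j<\J-1$ and some $\R<\infty$. Then, for all $K,M$ and $0\le j<\J$,
\begin{equation}\label{strong}
\|\overline c_j-c_j\|_j\le\sum_{l=j}^{\J-1}\bigl(2\R^{1/2}\bigr)^{l-j}\,\delta_l .
\end{equation}
In particular, suppose that the $\mu_j$ have positive densities and that, in terms of densities,
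\[
\R_\infty=\max_{0\le j<l<\J}\ \sup_x\frac{\mu_{j,l}(x)}{\mu_l(x)}<\infty .
\]
Then, with $\eta=\max(1,D)$ and $\varepsilon_{j,M,K}=\sqrt{K/M}+\max_{j\le l<\J}\alpha_l$,
\begin{equation}\label{orig}
\|\overline c_j-c_j\|_j\le\eta\,\varepsilon_{j,M,K}\Bigl(1+\R_\infty^{1/2}(\eta+1)\Bigr)^{\J-j-1}.
\end{equation}
\end{theorem}

The constant $\eta$ depends on $D$ alone. The one produced in \cite{BRS} is at least as large, and involves a bound on the condition numbers of the Gram matrices.

\subsection{Two by-products}

The proof of Theorem~\ref{main} uses only the weaker bound in Lemma~\ref{lem}. The stronger one improves the growth factor, as shown in Appendix~\ref{pf:prop}.

\begin{proposition}\label{prop}
The bound \eqref{strong} remains true with $2/\sqrt3$ in place of $2$.
\end{proposition}

When the $\mu_j$ are the marginals of the chain, $\R=\R_\infty=1$. The factor per date is then $2/\sqrt3<1.16$, against $\eta+2\ge3$ in \eqref{orig}.

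\begin{remark}
The Tsitsiklis--Van Roy variant, with truncation, regresses $\overline v_{j+1}(X_{j+1})$, where $\overline v_{l}=\max(f_l,\overline c_l)$. Thus \eqref{data} holds with $P_j\overline v_{j+1}$ in place of $\widetilde c_j$. We have $\overline v_\J=v_\J$, and $|\overline v_l-v_l|\le|\overline c_l-c_l|$ for $l<\J$. Hence \eqref{reg} and \eqref{jensen} below give \eqref{strong} with $1$ in place of $2$. This contains \cite[Theorem~4.7]{BRS}, with the same correction of the index.
\end{remark}

\subsection{On the measure in the approximation error}\label{sec:index}

In $\varepsilon_{j,M,K}$ we measure the approximation error of $c_l$ in $L_2(\mu_l)$, while the formula in \cite{BRS} prints $L_2(\mu_j)$. The two agree when one measure serves for all dates. In general $\mu_l$ must be meant, since the induction in \cite{BRS} uses $\varepsilon_{l,M,K}\le\varepsilon_{j,M,K}$ for $l>j$. In fact, with $\mu_j$ the bound fails for every $\eta$ that is independent of $M$ and the densities.

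\begin{example}
Let $d=1$ and $\J=2$. Let $X_1=X_2$ have the standard normal density $\phi$ and be independent of $X_0$. Take $f_0=0$, $f_1=\frac12$, $f_2=1_{(0,\infty)}$ and, for $0<\theta<1$,
\[
\mu_1=\phi,\qquad \mu_0=2\phi\cdot\bigl(\theta\,1_{(-\infty,0]}+(1-\theta)1_{(0,\infty)}\bigr).
\]
Then $\R_\infty=1$, $c_1=f_2$ and $c_0=\frac34$. The normalized even Hermite polynomials are orthonormal for both measures. Use this basis with $K=1$, so that $\psi_1=1$.

Since $\overline c_1$ is constant, $\tau_1$ stops at date $1$ on all paths or on none. Either way $\widetilde c_0=\frac12$, so $\E\,\overline c_0=\frac12$ and $\|\overline c_0-c_0\|_0\ge\frac14$. With the printed index, however, $\varepsilon_{0,M,1}=M^{-1/2}+\sqrt{\theta(1-\theta)}$, which can be arbitrarily small.
\end{example}

\section{Conclusions}\label{sec:concl}

The Longstaff--Schwartz cash-flow depends on all later estimates, but they affect its conditional mean only through the single function $\widetilde v_{j+1}$. Following this function makes the error analysis a one-step argument, just as for Tsitsiklis--Van Roy. Like the theorem in \cite{BRS}, the result concerns independent samples at different dates, and does not cover the variant that reuses one sample.

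\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem}}\label{pf:lem}

If $f<\overline c$, then $\widetilde v=\widetilde c$ and $c\le v\le\max(\overline c,c)$. If $f\ge\overline c$, then $\widetilde v=f$, and either $v=f$ or $\overline c\le f<c=v$. So $v$ and $\widetilde v$ are equal or both lie in $I$. The bound on the length of $I$ is the triangle inequality. \qed

\subsection{Proof of Theorem~\ref{main}}\label{pf:main}

Put $e_j=\delta_j+\|\widetilde c_j-c_j\|_j$.

\smallskip\noindent\emph{The regression.}
The components of $\varphi=\mathcal G_j^{-1/2}\psi$ are orthonormal in $L_2(\mu_j)$. By \eqref{est}, the coefficient of $\varphi_k$ in $\widehat c_j$ is $\frac1M\sum_mY^{(m)}\varphi_k(U^{(m)})$. Given the samples of the later dates, it has mean $\int\widetilde c_j\varphi_k\,d\mu_j$ and variance at most $D^2/M$, by \eqref{data}. Summing over $k$ and taking expectations gives $\|\widehat c_j-\Pi_j\widetilde c_j\|_j^2\le D^2K/M$. Hence
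\begin{equation}\label{split}
\widehat c_j-c_j=\xi_j+\Pi_j(\widetilde c_j-c_j),\qquad \|\xi_j\|_j\le\delta_j,
\end{equation}
where $\xi_j=(\widehat c_j-\Pi_j\widetilde c_j)+(\Pi_jc_j-c_j)$. Since $\Pi_j$ is a contraction, \eqref{between} yields
\begin{equation}\label{reg}
\|\overline c_j-c_j\|_j\le\delta_j+\|\widetilde c_j-c_j\|_j=e_j .
\end{equation}

\smallskip\noindent\emph{The recursion.}
Let $j<\J-1$. Jensen's inequality and $\mu_{j,j+1}\le\R\mu_{j+1}$ give, for any bounded random function $g$,
\begin{equation}\label{jensen}
\|P_jg\|_j^2\le\E\int g^2\,d\mu_{j,j+1}\le\R\,\|g\|_{j+1}^2 .
\end{equation}
Take $g=\widetilde v_{j+1}-v_{j+1}$, so that $P_jg=\widetilde c_j-c_j$ by \eqref{bell} and \eqref{pol}. Lemma~\ref{lem}, applied at every point, and \eqref{reg} show that
\[
\|g\|_{j+1}\le\|\overline c_{j+1}-c_{j+1}\|_{j+1}+\|\widetilde c_{j+1}-c_{j+1}\|_{j+1}\le2e_{j+1}.
\]
As $\widetilde c_{\J-1}=c_{\J-1}$, we have obtained
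\begin{equation}\label{rec}
e_j\le\delta_j+2\R^{1/2}e_{j+1},\qquad e_{\J-1}=\delta_{\J-1}.
\end{equation}
Iterating \eqref{rec} and using \eqref{reg} proves \eqref{strong}.

For \eqref{orig}, take $\R=\R_\infty$. Then use $\delta_l\le\eta\,\varepsilon_{j,M,K}$ for $l\ge j$, the bound $2\le\eta+1$, and $\sum_{i=0}^nq^i\le(1+q)^n$ for $q\ge0$. \qed

\subsection{Proof of Proposition~\ref{prop}}\label{pf:prop}

Fix $j<\J$ and write $h=\widetilde c_j-c_j=a+b$ with $a=\Pi_jh$. By \eqref{split}, $\widehat c_j-c_j=a+\xi_j$ and $\widetilde c_j-\widehat c_j=b-\xi_j$. By \eqref{between}, the interval spanned by $c_j,\widehat c_j,\widetilde c_j$ contains $\overline c_j$. So Lemma~\ref{lem} gives
\[
|\widetilde v_j-v_j|\le|\xi_j|+s,\qquad s=\max(|a|,|b|,|h|).
\]
The largest of $|a|,|b|,|h|$ is the sum of the other two, whence $a^2+b^2+h^2\ge\frac32s^2$. Orthogonality gives $\|a\|_j^2+\|b\|_j^2=\|h\|_j^2$, and therefore $\|s\|_j^2\le\frac43\|h\|_j^2$. Thus
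\[
\|\widetilde v_j-v_j\|_j\le\delta_j+\tfrac2{\sqrt3}\|h\|_j\le\tfrac2{\sqrt3}\,e_j .
\]
Used at date $j+1$, this replaces $2$ by $2/\sqrt3$ in \eqref{rec}. \qed

\end{document}
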